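# A Short Proof of the Kulkarni–Horn Theorem on Convergence of Stochastic Approximation

Claude

*Autonomous unpublished manuscript*

***Abstract*—A short, self-contained proof is given of the theorem of Kulkarni and Horn on the Robbins–Monro algorithm in a real Hilbert space. For positive gains that tend to zero and have infinite sum, the theorem states that a form of the Kushner–Clark noise condition is sufficient for convergence if the function is bounded and uniformly restoring away from the target point. The condition is necessary if the function vanishes and is continuous at that point. The proof compares each iterate with an earlier one, in the direction of the later iterate. A single inequality results, which gives both boundedness and convergence.**

## I. INTRODUCTION

Stochastic approximation, which began with Robbins and Monro [13], seeks a zero of a function whose values can be measured only with error. The books [2], [10], and [12] describe its theory and its uses in optimization, identification, and control.

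This paper concerns the recursion

$$x_{n+1}=x_n-a_n\bigl(f(x_n)+e_n\bigr),\qquad n\ge 1 \tag{1}$$

in a real Hilbert space $\mathbb H$ with inner product $\langle\cdot,\cdot\rangle$ and norm $|\cdot|$. Here $f\colon\mathbb H\to\mathbb H$, the gains $a_n$ are positive numbers, and the noise $e_n$ is an arbitrary fixed sequence in $\mathbb H$. By an *interval* we mean a set $[m,n)=\{m,\dots,n-1\}$ of positive integers. Its total gain and total noise are

$$A[m,n)=\sum_{i=m}^{n-1}a_i,\qquad E[m,n)=\sum_{i=m}^{n-1}a_ie_i.$$

For an interval named $I$ we write $A(I)$ and $E(I)$. Empty sums are zero.

The classical way to study (1) for an individual noise sequence is to compare the iterates with solutions of $\dot x=-f(x)$, as in [10] and [11]. That method relies on compactness and on a noise condition such as the following.

*Definition 1 (Kushner–Clark Condition):* Condition (KC) holds if for all $T,\epsilon>0$ there is an $N$ such that $|E[m,n)|\le\epsilon$ whenever $n>m\ge N$ and $A[m,n)\le T$.

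Clark [4] and Chen *et al.* [3] obtained necessary and sufficient noise conditions in $\mathbb R^d$ for $a_n=1/n$. Kulkarni and Horn [9] did so in Hilbert space for general gains, using a variant (KC′) of Definition 1. Their proof of sufficiency separates three ways in which convergence could fail, and in each it constructs intervals on which one of two estimates applies. Their proof of necessity uses the equivalence of (KC′) with a decomposition of the noise, due to Wang, Chong, and Kulkarni [14].

Two other deterministic techniques are relevant. Chen's method [2] follows the iterates along convergent subsequences and rules out repeated level crossings of a Lyapunov function. The other technique absorbs the noise into an auxiliary sequence, such as a weighted average of the $e_n$. Weighted averages are related to the convergence of (1) in [15]. They also appear in the recent elementary analyses [1], [7], and [8], whose contraction hypotheses exclude bounded $f$. A proof of the Kulkarni–Horn theorem along these lines has two stages: it must first deduce from (KC′) that the auxiliary sequence tends to zero, and then carry out a descent argument.

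We prove the full theorem of [9] by one descent estimate, applied directly to the iterates. No auxiliary iteration, decomposition of the noise, second-order estimate, or analysis of crossings is needed, and no outside result is invoked. The main step is to work on an interval that *ends* at the iterate to be bounded, and to project onto the direction of that iterate. We are not aware of an earlier proof of the theorem arranged in this way.

Several ingredients are borrowed. From [9] we take the use of intervals of small total gain with one fixed direction on each, the telescoping idea behind necessity, and the reduction of the three parts of the theorem to two implications. Lemma 1 is an easy part of the equivalences in [14]. Taking inner products with the later of two iterates is customary for implicit and proximal schemes. Recursive bounds containing a maximum go back to Dvoretzky [6] and Derman and Sacks [5]. Proving boundedness by induction and then taking an upper limit is also standard (see, e.g., [7, Th. 5]).

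## II. THE NOISE CONDITION AND MAIN RESULT

The idea of the proof is as follows. Place the target at the origin, and suppose that a late iterate $x_n$ is far from it. Go back to a time $m$ for which $A[m,n)$ is about equal to a small fixed number $T$. On this interval the noise has little total effect and $f$ is bounded, so all the iterates lie near $x_n$. Each $f(x_i)$ then has a definite positive component along $v=x_n/|x_n|$, and hence so does $x_m-x_n$. The Cauchy–Schwarz inequality gives

$$|x_m|-|x_n|\ge\langle x_m-x_n,v\rangle. \tag{2}$$

Thus a late iterate is either near the origin, or closer to it by a fixed amount than an earlier iterate was.

The choice of endpoint matters in two ways. With the initial direction $x_m/|x_m|$, which is the one used in [9], inequality (2) is reversed, and a quadratic error must be estimated and balanced against the restoring term. With the final direction there is no such error. Also, every large $n$ is the endpoint of its own interval, so intermediate times and exits from a neighborhood of the origin need no separate treatment.

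We now give the condition and the theorem of [9].

*Definition 2 (Kulkarni–Horn Form of the Kushner–Clark Condition):* Condition (KC′) holds if, for all $\alpha,\beta>0$ and every infinite sequence of pairwise disjoint intervals $I_k$, the inequality

$$|E(I_k)|<\alpha A(I_k)+\beta \tag{3}$$

fails for at most finitely many $k$.

*Theorem 1 (Kulkarni and Horn):* Label the following hypotheses.

A1) There is a constant $K_f$ with $|f(x)|\le K_f$ for all $x$.

A2) $a_n>0$, $a_n\to0$, and $\sum_n a_n=\infty$.

B1) There is a point $x^*$ such that for each $\delta>0$ some $h_\delta>0$ satisfies

$$\langle f(x),x-x^*\rangle\ge h_\delta|x-x^*|\quad\text{whenever }|x-x^*|\ge\delta.$$

C1) There is a point $x^*$ at which $f$ is zero and continuous.

Let $\mathcal F_1$ be the family of functions satisfying A1) and B1), and $\mathcal F_2$ the family satisfying A1) and C1). Fix gains satisfying A2) and a noise sequence, and define $x_n$ by (1). Then:

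a) (KC′) holds if and only if $x_n\to x^*$ for all $f\in\mathcal F_1$ and all $x_1\in\mathbb H$.

b) (KC′) fails if and only if $x_n\nrightarrow x^*$ for all $f\in\mathcal F_2$ and all $x_1\in\mathbb H$.

c) For each $f\in\mathcal F_1\cap\mathcal F_2$ and each $x_1\in\mathbb H$, (KC′) holds if and only if $x_n\to x^*$.

Here $x^*$ is the point attached to $f$ by B1) or C1). If several points satisfy C1), any of them may be used. If both hypotheses hold, they refer to the same point, since B1) allows no zero of $f$ other than its own $x^*$.

The two families do intersect. For any prescribed $x^*$, the function

$$f_0(x)=\frac{x-x^*}{\max\{1,|x-x^*|\}} \tag{4}$$

is continuous, is bounded by $1$, vanishes only at $x^*$, and satisfies B1) with $h_\delta=\min\{\delta,1\}$.

## III. SHORT PROOF

Two lemmas precede the proof of Theorem 1. The first says that the noise has little effect on late intervals of bounded total gain.

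*Lemma 1 (Small Noise):* (KC′) implies (KC).

*Proof:* If (KC) fails for some $T$ and $\epsilon$, there are intervals $I$, starting arbitrarily late, with $A(I)\le T$ and $|E(I)|>\epsilon$. Choose infinitely many, each starting after the previous one ends. All of them violate (3) with $\alpha=\epsilon/(2T)$ and $\beta=\epsilon/2$. □

The second lemma is the comparison described in Section II.

*Lemma 2 (Backward Comparison):* Let $\delta>0$ and $0<h\le K$. Suppose that $|f(x)|\le K$ for all $x$, and that $\langle f(x),x\rangle\ge h|x|$ for $|x|\ge\delta$. Put

$$T=\frac{h\delta}{6K^2},\qquad \epsilon=\frac{hT}{4}.$$

If $T\le A[m,n)\le 2T$ and $|E[i,n)|\le\epsilon$ for all $i\in[m,n)$, then

$$|x_n|\le\max\{2\delta,\ |x_m|-\epsilon\}.$$

*Proof:* We may assume $|x_n|>2\delta$. For $i\in[m,n)$, summing (1) gives

$$x_i-x_n=\sum_{j=i}^{n-1}a_jf(x_j)+E[i,n). \tag{5}$$

Hence $|x_i-x_n|\le 2KT+\epsilon\le 3KT=h\delta/(2K)\le\delta$. In particular $|x_i|\ge\delta$, and so

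$$\begin{aligned}
\langle f(x_i),x_n\rangle&\ge h|x_i|-K|x_i-x_n|\\
&\ge h|x_n|-2K|x_i-x_n|\\
&\ge h|x_n|-h\delta\ \ge\ \tfrac12h|x_n|.
\end{aligned}$$

Now take the inner product of (5), for $i=m$, with $v=x_n/|x_n|$. By (2),

$$|x_m|-|x_n|\ge\langle x_m-x_n,v\rangle\ge\tfrac12hT-\epsilon=\epsilon.\qquad\square$$

*Proof of Theorem 1: Part a):* Suppose that (KC′) holds, and let $f\in\mathcal F_1$ and $x_1\in\mathbb H$. Translate so that $x^*=0$. Fix $\delta>0$, set $h=h_\delta$ and $K=\max\{K_f,h\}$, and take $T$ and $\epsilon$ from Lemma 2.

Let $m(n)$ be the largest $m<n$ with $A[m,n)\ge T$. Since $\sum a_n=\infty$, this index exists for all large $n$, and $m(n)\to\infty$. By maximality and $a_n\to0$,

$$T\le A[m(n),n)<T+a_{m(n)}\le 2T$$

for all large $n$. By Lemma 1, we may apply (KC) with $2T$ and $\epsilon$. It gives $|E[i,n)|\le\epsilon$ for all $i\in[m(n),n)$ once $n$ is large. Lemma 2 therefore yields an $n_0$ such that

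$$|x_n|\le\max\{2\delta,\ |x_{m(n)}|-\epsilon\}\qquad\text{for all }n>n_0. \tag{6}$$

Since $m(n)<n$, induction on $n$ shows that $|x_n|\le\max\{2\delta,|x_1|,\dots,|x_{n_0}|\}$ for all $n$. Thus $R=\limsup|x_n|$ is finite. Since $m(n)\to\infty$, (6) gives $R\le\max\{2\delta,R-\epsilon\}$, which forces $R\le2\delta$. As $\delta$ was arbitrary, $x_n\to0$.

Conversely, convergence for all $f\in\mathcal F_1$ includes convergence for the function $f_0\in\mathcal F_2$ of (4). Condition (KC′) then follows from the next paragraph, which does not use Part a).

*Part b):* Suppose that $x_n\to x^*$ for some $f\in\mathcal F_2$ and some $x_1$. By C1), $f(x_n)\to0$. Given $\alpha,\beta>0$, choose $N$ so that $|f(x_i)|\le\alpha$ and $|x_i-x^*|<\beta/2$ for all $i\ge N$. For $n>m\ge N$, summing (1) gives

$$|E[m,n)|\le\sum_{i=m}^{n-1}a_i|f(x_i)|+|x_m-x_n|<\alpha A[m,n)+\beta.$$

Only finitely many members of a disjoint family of intervals can start before $N$, so (KC′) holds.

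Conversely, if (KC′) holds, the first half of Part a) gives $x_n\to x^*$ for $f_0\in\mathcal F_1\cap\mathcal F_2$. Hence (KC′) holds exactly when convergence occurs for some $f\in\mathcal F_2$ and some $x_1$. Negating both sides gives b).

*Part c):* For the given $f$ and $x_1$, the first half of Part a) shows that (KC′) implies convergence, and the first half of Part b) shows the converse. □

## IV. CONCLUSIONS

The sufficiency half of the Kulkarni–Horn theorem reduces to inequality (6), and the necessity half reduces to the triangle inequality. Both come from the summed recursion (5). The argument does not use completeness of $\mathbb H$. As in [9], boundedness of the iterates is not assumed, and A1) is needed only for sufficiency.

Kulkarni and Horn raise the possibility of weakening A1) to linear growth. This cannot be done with the other hypotheses unchanged, because of the familiar instability of Euler's method for a rotation. In $\mathbb R^2$, let $J$ be rotation through a right angle and put $f(x)=Jx+x/\max\{1,|x|\}$. Then $|f(x)|\le1+|x|$, and B1) and C1) hold with $x^*=0$. Take $e_n=0$, $a_n=2/\sqrt n$, and $|x_1|=2$. If $|x_n|^2\ge4n$, then $u=a_n|x_n|\ge4$ and

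$$|x_{n+1}|^2=(|x_n|-a_n)^2+u^2\ge|x_n|^2+u(u-2)\ge4(n+1).$$

By induction $|x_n|\to\infty$, although there is no noise. An extension to functions of linear growth must therefore assume more, for example about the gains or about the angle between $f(x)$ and $x-x^*$.

## REFERENCES

[1] S. Chandak, "Concentration and mean-square bounds for contractive stochastic approximation: A unified elementary approach," arXiv:2607.17595, 2026.

[2] H. F. Chen, *Stochastic Approximation and Its Applications*. Dordrecht: Kluwer, 2002.

[3] H. F. Chen, L. Guo, and A. Gao, "Convergence and robustness of the Robbins–Monro algorithm truncated at randomly varying bounds," *Stochastic Processes Applicat.*, vol. 27, pp. 217–231, 1988.

[4] D. S. Clark, "Necessary and sufficient conditions for the Robbins–Monro method," *Stochastic Processes Applicat.*, vol. 17, pp. 359–367, 1984.

[5] C. Derman and J. Sacks, "On Dvoretzky's stochastic approximation theorem," *Ann. Math. Stat.*, vol. 30, pp. 601–606, 1959.

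[6] A. Dvoretzky, "On stochastic approximation," in *Proc. 3rd Berkeley Symp. Math. Stat. Probability*, vol. 1, 1956, pp. 39–55.

[7] R. L. Karandikar and B. V. Rao, "Stochastic approximation in infinite dimensions," arXiv:2402.17258, 2024.

[8] R. L. Karandikar, B. V. Rao, and M. Vidyasagar, "Revisiting stochastic approximation and stochastic gradient descent," arXiv:2505.11343, 2025.

[9] S. R. Kulkarni and C. S. Horn, "An alternative proof for convergence of stochastic approximation algorithms," *IEEE Trans. Automat. Contr.*, vol. 41, no. 3, pp. 419–424, 1996.

[10] H. J. Kushner and D. S. Clark, *Stochastic Approximation Methods for Constrained and Unconstrained Systems*. New York: Springer-Verlag, 1978.

[11] L. Ljung, "Analysis of recursive stochastic algorithms," *IEEE Trans. Automat. Contr.*, vol. AC-22, pp. 551–575, 1977.

[12] L. Ljung, G. Pflug, and H. Walk, *Stochastic Approximation and Optimization of Random Systems*. Basel: Birkhäuser, 1992.

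[13] H. Robbins and S. Monro, "A stochastic approximation method," *Ann. Math. Stat.*, vol. 22, pp. 400–407, 1951.

[14] I.-J. Wang, E. K. P. Chong, and S. R. Kulkarni, "Equivalent necessary and sufficient conditions on noise sequences for stochastic approximation algorithms," *Adv. Appl. Probability*, vol. 28, no. 3, pp. 784–801, 1996.

[15] ——, "Weighted averaging and stochastic approximation," *Math. Contr., Signals, Syst.*, vol. 10, no. 1, pp. 41–60, 1997.
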